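# Stability of Manifold Learning Functors by Crossing Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Shiebler's stability theorem bounds the excess loss, on clean data, of an embedding that a manifold learning functor learns from noisy data. We give a short proof. We evaluate the contractive part of the loss at one embedding and the expansive part at the other, and the theorem reduces to a chain of three inequalities with no remainder terms. The chain gives a smaller constant than the original one, and we show that this constant is optimal. The original statement needs a corrected shift formula and two hypotheses that it leaves unstated. We show by counterexample that neither hypothesis can be dropped.

## 1 Introduction

Let $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$ be pseudometric spaces that are **$\epsilon$-isometric**, meaning that $|d_X(x_i,x_j)-d_Y(y_i,y_j)|\le\epsilon$ for all $i,j$. A manifold learning functor assigns them loss functions $\mathbf l_X,\mathbf l_Y$ on $n\times m$ matrices. Each loss is built from contractive terms, bounded in absolute value by $K_c/2$, and expansive terms, bounded in absolute value by $K_e/2$. Let $A_X,A_Y$ minimize the two losses. The main quantitative result of Shiebler [1, Proposition 9] has two parts.

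- **The general bound:**
$$\mathbf l_X(A_Y)\le \mathbf l_X(A_X)+K_cn^2(1-e^{-\epsilon})+K_en^2(e^{\epsilon}-1).\tag{1}$$
- **The bound when the expansive terms do not depend on the embedding:**
$$\mathbf l_X(A_Y)\le \mathbf l_X(A_X)+K_cn^2(1-e^{-\epsilon}).\tag{2}$$

### 1.1 Crossing Embeddings

Write a loss as $c+e$. A non-expansive map lowers $c$ and raises $e$, so functoriality does not order their sum. The theorem, however, concerns a difference of two values of the loss, and we can regroup that difference:
$$(c+e)(A')-(c+e)(A)=\big(e(A')-c(A)\big)-\big(e(A)-c(A')\big).$$
Both brackets on the right are monotone, and they are the same expression with $A$ and $A'$ exchanged. One estimate therefore handles everything.

### 1.2 Summary of Contributions

In Section 3 we prove (1) and (2) from the definitions, in the stronger form
$$\mathbf l_X(A_Y)\le \mathbf l_X(A_X)+\tfrac12(K_c+K_e)\,n(n-1)\,(1-e^{-2\epsilon}).$$
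The proof uses no result from [1] or elsewhere. In Section 4 we show that equality can occur.

Our hypotheses differ from the printed ones in three places. Section 4 shows why each change is needed.

- We correct the shift formula in the definition of standard form. Read literally, it forces $\mathbf l_X=\mathbf l_Y$, so the theorem holds but has no content.
- We require the functor from clusterings to losses to respect shifts. This is automatic when it acts on each level of the clustering by the same rule. Without it, (1) is false for the corrected standard form.
- In (2), the expansive terms must be constant for both spaces. The printed statement names only $X$, which is not enough.

### 1.3 Related Work

The framework and the theorem are due to Shiebler [1] (see also the thesis [2]), building on the clustering functors of Carlsson and Mémoli [3] and Culbertson et al. [4]. The current arXiv text of [1] says that the theorem follows from an interleaving bound, its Proposition 8, but does not print the calculation. As we recall Shiebler's argument, it rescales the contractive and expansive integrals separately, bounds a remainder for each, and accumulates the remainders while passing from $X$ to $Y$ and back. We have not been able to check this recollection against a written proof, and we know of no other proof.

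We keep three of Shiebler's ideas: comparing the losses at shifted strengths, rescaling the strength variable, and reading off signs from the one-point space. Our contribution is the crossed quantity, which removes the separate estimates and all of the remainders.

Inequality (6) below is an interleaving in the sense of Chazal et al. [5]. Bubenik and Scott [6] show that post-composition preserves interleavings, and de Silva et al. [7, Theorem 4.2] extend this to equivariant functors. Our shift condition is a version of their equivariance. Giving the increasing and decreasing parts of a map separate arguments is a familiar device from the mixed monotone operators of Guo and Lakshmikantham [8]. For the particular loss of Metric Multidimensional Scaling, perturbation bounds also follow from the triangle inequality, as in Damrich and Kobak [9, Lemma 10]. That argument does not cover general functors.

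### 1.4 Preliminaries on Hierarchical Overlapping Clustering

The category $\mathbf{PMet}_{sur}$ consists of nonempty finite pseudometric spaces and surjective non-expansive maps. We write $*$ for the one-point space. The space $Z+\epsilon$ is obtained from $Z$ by adding $\epsilon$ to each distance between distinct points.

A **cover** of a finite set will mean the family of maximal cliques of a graph on that set. A morphism of covers is a surjection that sends each member of the first cover into a member of the second. A **fuzzy cover** $F$ assigns a cover $F(a)$ of a fixed set to each **strength** $a\in(0,1]$, so that the identity is a morphism $F(a)\to F(a')$ whenever $a'\le a$. Morphisms of fuzzy covers are natural transformations.

A **hierarchical clustering functor** $H$ takes $\mathbf{PMet}_{sur}$ to fuzzy covers and leaves underlying sets and maps unchanged. For example, **maximal linkage** $\mathcal{ML}(Z)(a)$ consists of the maximal subsets of $Z$ of diameter at most $-\log a$.

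## 2 Manifold Learning Functors

An object of the preorder $\mathbf{Loss}$ is a number $n$ together with functions $c_{ij},e_{ij}:\mathbb R_{\ge0}\to\mathbb R$ that vanish if $i>n$ or $j>n$. The order is
$$(n,\{c_{ij},e_{ij}\})\le(n',\{c'_{ij},e'_{ij}\})\iff c'_{ij}\le c_{ij}\ \text{ and }\ e_{ij}\le e'_{ij}\ \text{ for all } i,j.$$
The preorder $\mathbf{FLoss}$ consists of the order-reversing maps $(0,1]\to\mathbf{Loss}$ with constant $n$, ordered pointwise.

A **manifold learning functor** is a composite $M=L\circ H$. Here $H$ is a hierarchical clustering functor, and $L$ is a functor into $\mathbf{FLoss}$ that takes $n$ to be the number of points. We write $c^Z_{ij}(a,x)$ and $e^Z_{ij}(a,x)$ for the terms of $M(Z)(a)$. The loss of a matrix $A$ with rows $A_1,\dots,A_n$ is the real number
$$\mathbf l_Z(A)=\sum_{i,j}\int_0^1 \Big(c^Z_{ij}(a,\|A_i-A_j\|)+e^Z_{ij}(a,\|A_i-A_j\|)\Big)\,da .$$

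**Definition 2.1.** $M$ is in **standard form** if all terms of $M(*)$ vanish and
$$H(Z)(a)\simeq H(Z+\epsilon)(e^{-\epsilon}a)\qquad\text{for all } Z,\ \epsilon\ge0,\ a\in(0,1].\tag{3}$$

In words, lengthening every distance by $\epsilon$ delays the clustering by $\epsilon$ on the scale $-\log a$. Maximal and single linkage both satisfy (3).

**Definition 2.2.** $L$ **respects shifts** if, whenever $q\in(0,1]$ and $F(a)\simeq F'(qa)$ for all $a$, we have $L(F)(a)\le L(F')(qa)$ for all $a$.

The symbol $\simeq$ may be read as equality or as isomorphism, provided it is read the same way in both definitions. We call $L$ **levelwise** if $L(F)(a)=\Lambda(F(a))$ for a functor $\Lambda$ from covers to $\mathbf{Loss}$. A levelwise $L$ respects shifts, as we see by applying $\Lambda$ to $F(a)\simeq F'(qa)$.

## 3 Stability of Manifold Learning Functors

**Proposition 1.** *Let $M=L\circ H$ be in standard form, with $L$ respecting shifts. Let $X,Y$ be $\epsilon$-isometric $n$-point spaces, and let $A_X,A_Y$ minimize $\mathbf l_X,\mathbf l_Y$. Suppose that $|c^Z_{ij}|\le K_c/2$ and $|e^Z_{ij}|\le K_e/2$ for $Z=X,Y$. Then*
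$$\mathbf l_X(A_Y)-\mathbf l_X(A_X)\le\tfrac12(K_c+K_e)\,n(n-1)\,(1-e^{-2\epsilon}).\tag{4}$$
*If the terms $e^Z_{ij}(a,x)$ are constant in $x$ for $Z=X,Y$, then (4) holds with $K_e$ replaced by $0$. In particular, (1) and (2) hold.*

*Proof.* Put $q=e^{-\epsilon}$ and $K=(K_c+K_e)/2$. For $Z\in\{X,Y\}$ and $A,A'\in\{A_X,A_Y\}$, define
$$g_Z(a)=\sum_{i\ne j}\Big(K-c^Z_{ij}(a,\|A_i-A_j\|)+e^Z_{ij}(a,\|A'_i-A'_j\|)\Big),\qquad G_Z(A,A')=\int_0^1g_Z(a)\,da .$$
The diagonal terms of the loss do not depend on the matrix, so
$$\mathbf l_Z(A')-\mathbf l_Z(A)=G_Z(A,A')-G_Z(A',A).\tag{5}$$

The number $g_Z(a)$ is nonnegative by the choice of $K$, and it is an order-preserving function of $M(Z)(a)$. The map $Z\to *$ therefore gives $g_Z(a)\le Kn(n-1)$.

By (3) and Definition 2.2, and then by the non-expansive bijection $X+\epsilon\to Y$,
$$M(X)(a)\le M(X+\epsilon)(qa)\le M(Y)(qa).\tag{6}$$
Hence
$$G_Y(A,A')\ \ge\ \int_0^q g_Y(a)\,da\ =\ q\int_0^1g_Y(qa)\,da\ \ge\ q\,G_X(A,A'),$$
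and the same holds with $X$ and $Y$ exchanged. We use this inequality twice. In between we use the optimality of $A_Y$, through (5):
$$G_X(A_Y,A_X)\ \ge\ q\,G_Y(A_Y,A_X)\ \ge\ q\,G_Y(A_X,A_Y)\ \ge\ q^2\,G_X(A_X,A_Y).$$
Now (5) gives
$$\mathbf l_X(A_Y)-\mathbf l_X(A_X)\le(1-q^2)\,G_X(A_X,A_Y)\le(1-q^2)\,Kn(n-1),$$
which is (4).

If the expansive terms are constant in $x$, they cancel from (5). We may then omit them from $g_Z$ and take $K=K_c/2$. Finally, (1) and (2) follow from $\tfrac12(1-q^2)\le1-q\le q^{-1}-1$. ∎

Intuitively, $G$ retains at least a fraction $q$ of its value when we change datasets. We pass to $Y$, exchange the embeddings at no cost, and pass back.

The functor enters the proof only through the signs $c_{ij}\ge0\ge e_{ij}$ and the comparison $M(X)(a)\le M(Y)(qa)$, together with its mirror image. So (4) also holds for every standard form functor on $\mathbf{PMet}_{sur}$ that satisfies the interleaving conclusion of [1, Proposition 8], whatever $L$ is. Moreover, the bounds $K_c/2$ and $K_e/2$ are needed only at the distances $x$ that occur in $A_X$ or $A_Y$.

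These remarks let us treat the stress $\sum_{i,j}(\delta^Z_{ij}-\|A_i-A_j\|)^2$, which is unbounded in $A$. Suppose the target distances lie in $[0,D]$ and satisfy $|\delta^X_{ij}-\delta^Y_{ij}|\le\epsilon$. The latter condition holds for the original distances, used in Metric Multidimensional Scaling. It also holds for the minimax path distances, used in Single Linkage Scaling. Write $[\,\cdot\,]$ for an indicator, put $t=\delta^Z_{ij}+\log a$, and define
$$c^Z_{ij}(a,x)=x^2+(t^2+2t)[t>0],\qquad e^Z_{ij}(a,x)=-2x(1+t)[t>0].$$
Since $(t^2e^t)'=(t^2+2t)e^t$ and $(te^t)'=(1+t)e^t$, the integral of their sum over $a$ is $(\delta^Z_{ij}-x)^2$. The signs are as required. Passing from $(X,a)$ to $(Y,qa)$ does not increase $t$, which gives the comparison, and its mirror image is symmetric. If $A_X$ and $A_Y$ have diameter at most $R$, then (4) holds with $\tfrac12(K_c+K_e)=(R+D)(R+D+2)$.

## 4 Examples and Counterexamples

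This section is not needed for the proof. It shows that the constant is optimal and explains our hypotheses.

For a cover, let $N$ be the least number of its members whose union is the whole set. A morphism of covers is surjective, so it increases neither $N$ nor the number of points. Take any functions $u,v\ge0$ and any functions $k,k'$ with values in $\{1,2\}$. For $i,j$ at most the number of points, set
$$c_{ij}(x)=u(x)\,[N>k(x)],\qquad e_{ij}(x)=-v(x)\,[N>k'(x)].$$
These terms define a functor $\Lambda$ from covers to $\mathbf{Loss}$, and they vanish on the one-point cover.

Split $n\ge3$ points into two nonempty groups. For $0\le r\le s$, let $T(r,s)$ have distance $r$ between distinct points of the same group and distance $s$ between the groups. The cover $\mathcal{ML}(T(r,s))(a)$ satisfies
$$[N>1]=[a>e^{-s}],\qquad [N>2]=[a>e^{-r}].$$
In the next two propositions $H=\mathcal{ML}$, and the embedding dimension $m\ge1$ is arbitrary.

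### 4.1 The Optimal Constant

**Proposition 2.** *For all $n\ge3$, $\epsilon>0$ and $K_c,K_e\ge0$, there is an instance of Proposition 1 with equality in (4).*

*Proof.* Let $L$ be levelwise with $u=K_c/2$ and $v=K_e/2$. Take $(k,k')=(1,2)$ for $x>0$ and $(k,k')=(2,1)$ for $x=0$. Let $X=T(0,2\epsilon)$ and $Y=T(\epsilon,\epsilon)$.

On $Y$ the two indicators agree, so $\mathbf l_Y$ is constant. We choose $A_Y$ with distinct rows. On $X$, a pair of distinct rows costs $(1-e^{-2\epsilon})K_c/2$ and a pair of equal rows costs $-(1-e^{-2\epsilon})K_e/2$. Thus $A_X=0$ is a minimizer. Summing the difference over the $n(n-1)$ ordered pairs gives equality. ∎

### 4.2 The Two Added Hypotheses

**Proposition 3.** *There are standard form functors for which:*

1. *bound (1) fails, with $L$ not respecting shifts;*
2. *bound (2) fails, although $L$ is levelwise and all $e^X_{ij}$ vanish.*

*Proof.* Let $X=T(0,1)$ and $Y=T(\epsilon,1)$ with $0<\epsilon\le1$. Define $\Lambda$ by
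$$c_{ij}(x)=[x>0][N>1],\qquad e_{ij}(x)=-\lambda[x>0][N>2],$$
so that we may take $K_c=2$ and $K_e=2\lambda$.

For the first claim, take $\lambda=2$ and $L(F)(a)=\Lambda(F(1))$. A pair of distinct rows costs $1$ on $X$ and $-1$ on $Y$.

For the second claim, take $\lambda=1/(1-e^{-\epsilon})$ and $L(F)(a)=\Lambda(F(a))$. Then $e^X_{ij}=0$. A pair of distinct rows costs $1-e^{-1}$ on $X$ and $-e^{-1}$ on $Y$.

In both cases a pair of equal rows costs $0$. So every $A_X$ has all rows equal, and every $A_Y$ has all rows distinct. The excess loss is therefore at least $(1-e^{-1})\,n(n-1)$ for every $\epsilon$. The excess allowed by (1) in the first case, and by (2) in the second, tends to $0$ with $\epsilon$. ∎

### 4.3 The Printed Formulas

In place of (3), the text of [1] has
$$H(Z+\epsilon)(-\log\delta)\simeq H(Z)(-\log(\delta+\epsilon)).\tag{7}$$
It also applies (2) to composites $\mathit{MDS}\circ H$, for an explicit functor $\mathit{MDS}$. Both cases hold as printed, for degenerate reasons.

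**Proposition 4.** *Suppose that $H$ satisfies (7) whenever both strengths lie in $(0,1]$, or that $L$ is the functor $\mathit{MDS}$ printed in [1, Section 2.3.1]. Then $\mathbf l_X(A_Y)=\mathbf l_X(A_X)$.*

*Proof.* Assume (7), and put $a=-\log\delta$ and $a'=-\log(\delta+\epsilon)$. The identity gives morphisms
$$H(Z+\epsilon)(a)\to H(Z)(a)\to H(Z)(a').$$
The three underlying finite graphs are nested and the outer two are isomorphic, so all three are equal. Every pair $a'\le a$ arises in this way, so $H(Z)$ is constant in $a$ for every $Z$. Taking $\delta=e^{-1}$ now gives $H(Z+\epsilon)=H(Z)$ for $\epsilon<1-e^{-1}$, and iteration gives it for all $\epsilon$. Thus $M(X)=M(X+\epsilon)\le M(Y)$. By symmetry $M(X)=M(Y)$, so the two losses coincide.

In the printed $\mathit{MDS}$, each $c_{ij}(a,x)$ is $x^2$ times a factor that is at least $1$ and independent of $x$. Each $e_{ij}(a,x)$ is constant in $x$. The loss is therefore a constant plus $\sum_{i,j} w_{ij}\|A_i-A_j\|^2$ with $w_{ij}\ge1$. For every dataset, its minimizers are exactly the matrices with all rows equal. ∎

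The second case is the reason we gave different formulas for the stress in Section 3.

## 5 Discussion and Future Work

Crossing the two embeddings turns the stability theorem into a statement about one nonnegative monotone function. The resulting bound treats contractive and expansive terms alike, stays bounded as $\epsilon$ grows, and is attained.

The bound controls the loss of $A_Y$ rather than its distance from $A_X$. In Proposition 2 the rows of $A_Y$ can be arbitrarily far apart while those of $A_X$ coincide. It would be useful to find conditions on $L$, such as growth of the loss away from its minimizers, under which the embeddings themselves are close.
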